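# Doubly Logarithmic Depth for Maximal Coding Rate Reduction via Step-Size Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient ascent on the regularized maximal coding rate reduction (MCR²) objective is known to converge linearly near its local maximizers. Since every layer of an unrolled network can have its own step size, we ask how many layers are actually needed. We show that the nonzero Hessian eigenvalues at all local maximizers belong to one explicit set, which has at most four elements for balanced classes. Consequently, a fixed cycle of step sizes makes plain gradient ascent locally quadratically convergent. For data on independent class subspaces, with condition number at most $\kappa$ and singular values above the coding resolution, we prove a global result: a predetermined schedule reaches accuracy $\varepsilon$ in $O(\log\log\kappa+\log\log(1/\varepsilon))$ steps. For balanced classes, the implied constant is absolute. A matching lower bound holds for all linear-span first-order methods, including adaptive ones.

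## 1 Introduction

The MCR² objective [Yu et al., 2020] rewards representations in which different classes occupy orthogonal subspaces. It also prescribes an architecture: ReduNet [Chan et al., 2022] turns each gradient step into a layer, so iteration complexity becomes network depth. These networks can be very deep, and some of the original experiments use thousands of layers.

The best available explanation of their convergence has two parts. Wang et al. [2024] classified the local maximizers of the regularized objective and showed that all other critical points are strict saddles. Wang, Chen, Liu, and Jiang [2026] then proved an error bound near the maximizers and deduced local linear convergence for short constant steps. Their error-bound constant is exponential in the number of classes, and they do not bound the time needed to reach the local regime.

Nothing in an unrolled network requires the steps to be short or equal. This leads to our question: *is the linear rate a property of MCR², or only of the step size, and what is the optimal depth?*

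### 1.1 Main Contributions

- **Local quadratic convergence.** One cycle of step sizes, computed from the hyperparameters and class sizes, squares the distance to the maximizers up to a constant (Theorem 1). It works at every maximizer, whatever its class ranks. For balanced classes, four steps suffice and are in general necessary.

- **A global depth bound.** For data on independent subspaces, a warm-up followed by a cycle orthogonalizes the classes in doubly logarithmically many steps and preserves every class rank (Theorem 2). For balanced classes, the constants do not depend on the dimension, sample size, number of classes, or regularization.

- **Optimality.** Momentum, line search, and adaptive class-dependent coefficients cannot improve this depth by more than a constant factor (Theorem 3).

### 1.2 Related Works

**Step-size schedules.** On a quadratic, a step equal to the reciprocal of an eigenvalue removes that eigencomponent. This classical fact underlies Richardson iteration [Young, 1953], and we use it here. Oymak [2021] and Goujaud et al. [2022] obtain faster linear rates from cyclic steps when the Hessian spectrum is clustered. More recently, Gu [2026] proved doubly exponential convergence of the adaptive cyclic steepest descent method on quadratics. Our schedules are predetermined, and our objective is nonconcave, with many manifolds of maximizers.

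**Rational iterations.** Our warm-up is inspired by scaled Newton iterations for the polar decomposition [Higham, 1986; Byers and Xu, 2008] and by the connection between polar iterations and Zolotarev approximation [Nakatsukasa and Freund, 2016]. Those iterations act separately on each singular value. An MCR² step does not, because it involves both a Gram matrix and its block-diagonal part, which need not commute. Our lower bound discretizes the logarithmic-integral argument of Newman [1964].

**Notation.** We write $\|\cdot\|$ for the spectral norm and $\operatorname{dist}$ for the associated distance. The symbol $\preceq$ denotes the semidefinite order, and $\operatorname{BlkD}$ forms a block-diagonal matrix. Logarithms without a subscript are natural.

## 2 Main Results

### 2.1 Problem Setup

Let $Z=[Z_1\ \cdots\ Z_K]\in\mathbb R^{d\times N}$, where $K\ge2$ and $Z_k$ has $N_k\ge1$ columns. Put $\nu_k=N/N_k$ and $\nu=\min_k\nu_k>1$. The objective to be maximized is

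$$
F(Z)=\frac12\log\det(I+\alpha ZZ^T)-\sum_{k=1}^K\frac1{2\nu_k}\log\det(I+\nu_k\alpha Z_kZ_k^T)-\frac\lambda2\|Z\|_F^2 .
$$

Here $\alpha=d/(N\epsilon_0^2)$ for a coding precision $\epsilon_0$. We study the iteration $Z^{t+1}=Z^t+\eta_t\nabla F(Z^t)$, where

$$
\nabla_kF(Z)=\alpha(I+\alpha ZZ^T)^{-1}Z_k-\alpha(I+\nu_k\alpha Z_kZ_k^T)^{-1}Z_k-\lambda Z_k. \tag{1}
$$

Throughout, we assume

$$
0<\mu:=\frac\lambda\alpha<\frac{\sqrt\nu-1}{\sqrt\nu+1}.
$$

This is the range in Wang et al. [2026] without its degenerate right endpoint. The equation

$$
\frac1{1+x}-\frac1{1+\nu_kx}=\mu \tag{2}
$$

then has two distinct positive roots, with product $1/\nu_k$. Let $s_k$ be the larger root and set

$$
a_k=\frac1{1+s_k},\qquad b_k=\frac1{1+\nu_ks_k},\qquad s=\min_ks_k,\qquad \sigma^*=\sqrt{s/\alpha}.
$$

Thus $a_k-b_k=\mu$ and $1-a_k-b_k=(\nu_ks_k^2-1)a_kb_k>0$. The minimum $s$ is attained when $\nu_k=\nu$, because the left side of (2) increases with $\nu_k$.

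Let $\mathcal Z$ consist of all matrices with blocks

$$
Z_k=\sqrt{s_k/\alpha}\;U_kV_k^T,\qquad U_k^TU_k=V_k^TV_k=I_{r_k},\qquad U_k^TU_l=0\quad(k\ne l),
$$

where $0\le r_k\le N_k$ and $\sum_kr_k\le d$.

**Fact 1** ([Wang et al., 2024, Theorem 1]; [Wang et al., 2026, Corollary 1]). *The set of local maximizers of $F$ is $\mathcal Z$. With a constant step $0<\eta<1/L_F$, where $L_F=\lambda+9\alpha/2$, randomly initialized gradient ascent almost surely converges to a point of $\mathcal Z$.*

The cited statements print $r_k<\min\{N_k,d\}$. We allow equality, and Lemma 1 below shows that these points are also local maximizers.

### 2.2 Main Theorems

Define the positive numbers

$$
h_{kk}=2\mu(1-a_k-b_k),\qquad h_{kl}=a_ka_l(s_k+s_l)\quad(k\neq l),
$$

and the sets

$$
\mathcal H_0=\{h_{kl}:1\le k,l\le K\},\qquad \mathcal H=\mathcal H_0\cup\{1-b_1,\dots,1-b_K,\ \mu\}.
$$

If there are $q$ distinct class sizes, then $|\mathcal H_0|\le q(q+3)/2$. For balanced classes, $|\mathcal H_0|=2$ and $|\mathcal H|\le4$.

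**Theorem 1 (Local quadratic convergence).** *Let $\Phi$ consist of one gradient step of size $1/(\alpha h)$ for each $h\in\mathcal H$, in any order.*

*(i) There is $\rho>0$, depending only on $\alpha,\lambda,\nu_1,\dots,\nu_K$, such that $\operatorname{dist}(Z,\mathcal Z)\le\rho$ implies*

$$
\operatorname{dist}(\Phi(Z),\mathcal Z)\le\frac{\operatorname{dist}(Z,\mathcal Z)^2}{2\rho}.
$$

*Repeating the cycle from such a point gives convergence to a point of $\mathcal Z$.*

*(ii) Suppose the classes are balanced, $s\ge3$, $d\ge3$, and $N_k\ge2$. Then $|\mathcal H|=4$. Every finite cycle of step sizes whose map $\Phi'$ satisfies $\operatorname{dist}(\Phi'(Z),\mathcal Z)=o(\operatorname{dist}(Z,\mathcal Z))$ near $\mathcal Z$ contains all four steps.*

Combining Theorem 1 with Fact 1 immediately gives the following.

**Corollary 1.** *Run gradient ascent as in Fact 1. Almost surely, switching to the cycle $\Phi$ at any sufficiently late iteration gives quadratic convergence to a local maximizer.*

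An unrolled network starts from data, which may be far from $\mathcal Z$. We consider the standard model of independent class subspaces:

$$
\mathcal D_\kappa=\Big\{Z:\ \operatorname{rank}Z=\sum_k\operatorname{rank}Z_k,\ \text{ all nonzero singular values of $Z$ lie in }[\sigma^*/\kappa,\sigma^*]\Big\}.
$$

**Theorem 2 (Global depth bound).** *Fix $\nu_0>1$ and $q\in\mathbb N$. There are constants $J\in\mathbb N$, $\bar\tau>0$, and $C$, depending only on $(\nu_0,q)$, with the following property. Suppose $\nu\ge\nu_0$, there are at most $q$ distinct class sizes, and $8\le\kappa\le\sqrt s$. Use this schedule:*

1. *For $0\le t<2\lceil\log_{4/3}\log_2\kappa\rceil$, take $\displaystyle\eta_t=\frac1{16\lambda}\left(\frac4\kappa\right)^{(3/4)^t}$.*
2. *Take $J$ steps of size $\bar\tau/\lambda$.*
3. *Cycle through the steps $1/(\alpha h)$, $h\in\mathcal H_0$.*

*From every $Z^0\in\mathcal D_\kappa$, the iterates converge to some $Z^*\in\mathcal Z$ with $\operatorname{rank}Z_k^*=\operatorname{rank}Z_k^0$ for all $k$. For $0<\varepsilon\le1/2$, we have $\|Z^t-Z^*\|\le\varepsilon\sigma^*$ whenever*

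$$
t\ \ge\ 5\log_2\log_2\kappa+|\mathcal H_0|\log_2\log_2(1/\varepsilon)+C .
$$

Three comments explain the scope of this theorem.

- For balanced classes, take $(\nu_0,q)=(2,1)$. All constants are then absolute, and the final phase alternates between two step sizes.

- The class subspaces may be nearly parallel. Any nonzero data matrix with independent class subspaces lies in some $\mathcal D_\kappa$ after scaling to norm $\sigma^*$. This includes every full-rank matrix when $N\le d$. The condition $\kappa\le\sqrt s$ says that $\sigma^*/\kappa$ is at least the coding resolution $\alpha^{-1/2}$. It holds for small $\mu$, since $s\sim(1-1/\nu)/\mu$.

- With steps $\eta\le1/L_F$, Lemma 1 shows that the linearized contraction factor normal to $\mathcal Z$ is at least $1-4\mu/9$ at every nonzero maximizer. That rate corresponds to order $\mu^{-1}\log(1/\varepsilon)$ iterations. Theorem 2 needs only $O(\log\log(1/\mu)+\log\log(1/\varepsilon))$, even for the largest permitted $\kappa$.

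For the lower bound, call a sequence a *span method* if, for all $k$ and $t$,

$$
Z_k^t\in\operatorname{span}\Big\{Z_k^0,\ \ \big(I+\alpha Z^j(Z^j)^T\big)^{-1}Z_k^j,\ \ \big(I+\nu_k\alpha Z_k^j(Z_k^j)^T\big)^{-1}Z_k^j:\ j<t\Big\}.
$$

The real coefficients may depend arbitrarily on the instance. This covers momentum, nonlinear conjugate gradients, line searches, and separate learned weights for the expansion and compression terms.

**Theorem 3 (Lower bound).** *Let $\kappa>1$, $0<\varepsilon<1/3$, and $1\le n\le\min\{d,N_1\}$. Let $Z^0\in\mathcal D_\kappa$ have mutually orthogonal classes, with the nonzero singular values of $Z_1^0$ equal to $\sigma^*\kappa^{-i/n}$, $0\le i<n$. If a span method achieves $\|Z^t-Z^*\|\le\varepsilon\sigma^*$ for some $Z^*\in\mathcal Z$ with $\operatorname{rank}Z_1^*=n$, then*

$$
5^t\ \ge\ \min\left\{\frac n8,\ \frac{\log\kappa\cdot\log(1/(3\varepsilon))}{\pi^2}\right\}.
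$$

In particular, $n\ge\log\kappa\cdot\log(1/(3\varepsilon))$ forces

$$
t\ge\log_5\log\kappa+\log_5\log(1/(3\varepsilon))-2.
$$

Some rank requirement is needed, since $0\in\mathcal Z$. Together, Theorems 2 and 3 show that the optimal dimension-independent depth for reaching a rank-preserving maximizer from $\mathcal D_\kappa$ is

$$
\Theta\big(\log\log\kappa+\log\log(1/\varepsilon)\big).
$$

## 3 Proof Overview of Main Results

Appendix A contains the main estimates, Appendix B proves the theorems, and Appendix C collects auxiliary results.

### 3.1 Proof Sketch of the Upper Bounds

**Step 1: The Hessian spectrum.** There are four kinds of deviation from a maximizer. A class can have incorrect singular values, overlap another class, gain rank inside another class's subspace, or gain rank in an unused direction. The respective normalized curvatures are $h_{kk}$, $h_{kl}$, $1-b_l$, and $\mu$. Each step in the cycle removes one of these to first order. The last two cannot occur for independent subspaces of the target ranks.

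**Step 2: Raising the smallest singular value.** For independent subspaces, the iteration reduces to $X^+=X((1-\tau)I+\tau W)$, with $X$ of full column rank. Although $W$ need not commute with $M=X^TX$, we prove

$$
\tfrac14\ell^2M^{-2}\preceq W\preceq\gamma M^{-1}
$$

when $\sigma_{\min}(X)\ge\ell\ge s^{-1/2}$, with $\gamma$ bounded in terms of $\nu_0$. One step therefore improves $\ell$ to a constant multiple of $\ell^{3/4}$, while increasing $\|X\|$ by at most a constant.

**Step 3: Reaching the local regime.** The continuous-time Gram matrix stays between two block-scalar solutions. Both approach the target at a uniform rate, so a bounded number of steps connects Step 2 to Step 1.

### 3.2 Proof Sketch of the Lower Bound

On orthogonal classes, $t$ steps apply an odd rational function of degree at most $5^t$ to the singular values of the first class. A function of small degree cannot have nearly constant nonzero modulus on a long, fine geometric grid.

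## 4 A Worked Example

Consider the synthetic setting of Wang et al. [2026] with $K=4$, $N_k=200$, $d=256$, $\epsilon_0=0.5$, and $\lambda=0.1$. Then $\alpha=1.28$ and $s\approx8.320$. Evaluating the formulas in Theorem 1 gives the step sizes

$$
0.805,\qquad4.078,\qquad5.790,\qquad10,
$$

rounded here for display. All four exceed $1/L_F\approx0.171$. Their experiment uses the constant step $0.1$, for which the slowest linearized mode at a nonzero maximizer needs at least 130 iterations per decimal digit. Near a maximizer, the exact cycle asymptotically doubles the number of correct digits every four iterations.

## 5 Conclusions

The linear rate for regularized MCR² comes from the choice of step size. A fixed cycle converges quadratically near every maximizer, and the optimal depth on independent subspaces is doubly logarithmic in both conditioning and accuracy. Our results concern labeled training features in exact arithmetic. They do not cover ReduNet's sphere projection or its estimation of labels at test time. For dependent class subspaces, Theorem 1 and Corollary 1 still apply, but we do not bound the time needed to enter the local regime.

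# Appendices

Replacing $Z$ by $\sqrt\alpha Z$ and $\eta$ by $\alpha\eta$, we assume from now on that $\alpha=1$ and $\lambda=\mu$.

## A Technical Ingredients for the Upper Bounds

### A.1 The Hessian at a Maximizer

**Lemma 1.** *Let $Z^*\in\mathcal Z$. Every nonzero eigenvalue of $-\nabla^2F(Z^*)$ lies in $\mathcal H$. Every $E$ in its kernel has the form*

$$
E=\Omega Z^*+Z^*\Omega',
$$

*where $\Omega,\Omega'$ are skew-symmetric, $\Omega'$ is block diagonal by class, and $\|\Omega\|+\|\Omega'\|\le c\|E\|$. The constant $c$ depends only on $K$ and $s$.*

*Proof.* For $\Psi_u(Y)=(I+uYY^T)^{-1}Y$, differentiation gives

$$
\mathrm D\Psi_u(Y)[E]=(I+uYY^T)^{-1}(E-uYE^TY)(I+uY^TY)^{-1}. \tag{3}
$$

Complete $[U_1\ \cdots\ U_K]$ to an orthogonal matrix by a block $U_0$, and complete each $V_k$ by $V_k^\perp$. For $0\le l\le K$ and $1\le k\le K$, use the orthogonal coordinates

$$
E_{lk}=U_l^TE_kV_k,\qquad E'_{lk}=U_l^TE_kV_k^\perp.
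$$

Apply (3) to (1), using $a_k-b_k=\mu$, $s_ka_k=1-a_k$, and $\nu_ks_kb_k=1-b_k$. For $l\notin\{0,k\}$, the operator $-\nabla^2F(Z^*)$ acts as follows.

| Block of $E$ | Corresponding block of $-\nabla^2F(Z^*)[E]$ |
|---|---|
| $E_{kk}$ | $\mu(1-a_k-b_k)(E_{kk}+E_{kk}^T)$ |
| $E_{lk}$ | $a_ka_l\sqrt{s_l}\,(\sqrt{s_l}E_{lk}+\sqrt{s_k}E_{kl}^T)$ |
| $E_{0k}$ and $E'_{kk}$ | $0$ |
| $E'_{lk}$ | $(1-b_l)E'_{lk}$ |
| $E'_{0k}$ | $\mu E'_{0k}$ |

The first row has eigenvalue $h_{kk}$ on symmetric matrices and $0$ on skew-symmetric matrices. On the pair $(E_{lk},E_{kl}^T)$, the second row is a rank-one $2\times2$ system with trace $h_{kl}$. This proves the spectral claim.

If $E$ is in the kernel, then $E_{lk}/\sqrt{s_k}=-E_{kl}^T/\sqrt{s_l}$ for all $k,l\ge1$, and $E'_{lk}=0$ for $l\ne k$. We can therefore define a skew-symmetric $\Omega$ by

$$
U_l^T\Omega U_k=E_{lk}/\sqrt{s_k}\quad(l\ge0,\ k\ge1),\qquad U_0^T\Omega U_0=0.
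$$

Let the $k$th block of $\Omega'$ be $(B_k-B_k^T)/\sqrt{s_k}$, where $B_k=V_kE'_{kk}(V_k^\perp)^T$. These matrices give the required representation and norm bound. ∎

Near $Z^*$, the set $\mathcal Z$ is the orbit of $Z^*$ under left rotations and classwise right rotations. This orbit consists of critical points. By Lemma 1, its tangent space is exactly the Hessian kernel, and the Hessian is negative definite on its normal space.

### A.2 Reduction to a Gram Matrix

Assume the hypotheses of Theorem 2, and omit classes with $Z_k^0=0$, since they remain zero. Let $V_k$ be an orthonormal basis of the row space of $Z_k^0$. By (1), every iterate has the form

$$
Z_k=\sqrt s\,X_kV_k^T .
$$

By independence, $X=[X_1\ \cdots\ X_K]$ initially has full column rank. Its singular values lie in $[1/\kappa,1]$.

Let $M=X^TX$ and $\Gamma=\operatorname{BlkD}(\nu_kI)$. Let $\mathcal P$ be the map that keeps only the diagonal class blocks of a matrix. It preserves the semidefinite order and does not increase the spectral norm. Set

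$$
\delta=\frac1s\le\frac1{\kappa^2}\le\frac1{64},\qquad
\gamma=\frac1{\mu s}=\frac{(1+\delta)(\nu+\delta)}{\nu-1}\in\left[1,\frac{2\nu_0}{\nu_0-1}\right]. \tag{4}
$$

A gradient step of size $\tau/\mu$ becomes

$$
X^+=X\big((1-\tau)I+\tau W\big),\qquad
W=W(M):=\gamma\left[(\delta I+M)^{-1}-(\delta I+\Gamma\mathcal PM)^{-1}\right]. \tag{5}
$$

Consequently,

$$
M^+=M+\tau\mathcal G(M)+\tau^2(W-I)M(W-I),\qquad \mathcal G(M):=(W-I)M+M(W-I). \tag{6}
$$

The target Gram matrix is $\Sigma=\operatorname{BlkD}(x_kI)$, where $x_k=s_k/s$. We have $W(\Sigma)=I$ by (2), and $1\le x_k\le\gamma$ because $\mu<1/s_k$.

### A.3 One Warm-Up Step

**Lemma 2.** *Suppose $\sigma_{\min}(X)\ge\ell$, where $\sqrt\delta\le\ell\le1/4$, and take $\tau=\ell/4$ in (5). Then*

$$
\sigma_{\min}(X^+)\ge\tfrac14(4\ell)^{3/4},\qquad \|X^+\|\le(1-\tau)\|X\|+\gamma/4.
$$

*Proof.* Apply Lemma 4 to $M-\ell^2I\succeq0$. This gives

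$$
\Gamma\mathcal PM\succeq M+(\nu-1)\ell^2I.
$$

Since inversion reverses the semidefinite order, $W\succeq w(M)$, where

$$
w(x)=\frac{\gamma(\nu-1)\ell^2}{(\delta+x)(\delta+x+(\nu-1)\ell^2)}.
$$

For $x\ge\ell^2\ge\delta$, the denominator is at most $4\nu x^2$. Also $\gamma(\nu-1)\ge\nu$ by (4). Dropping the negative term in (5) gives an upper bound as well, so

$$
\frac{\ell^2}4M^{-2}\preceq W\preceq\gamma M^{-1}. \tag{7}
$$

Fix a unit vector $v$ and put $z=(v^TM^{-1}v)^{-1/2}$. Then $zXM^{-1}v$ is a unit vector, and $v^TM^{-2}v\ge z^{-4}$. Taking the inner product of this unit vector with $X^+v$ yields

$$
\|X^+v\|\ge z\big(1-\tau+\tau v^TWv\big)
\ge\frac34z+\frac14\cdot\frac{\ell^3}{4z^3}
\ge\left(\frac{\ell^3}4\right)^{1/4}.
$$

The last inequality is weighted AM–GM, and its right side equals $\frac14(4\ell)^{3/4}$.

By (7), $\|XWX^T\|\le\gamma$ and $\|W\|\le\gamma/\ell^2$. Hence $\|XW\|\le\|XW^{1/2}\|\,\|W^{1/2}\|\le\gamma/\ell$, which proves the second claim. ∎

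### A.4 A Comparison Principle

**Lemma 3.** *Suppose $\frac1{64}I\preceq M(0)\preceq144\gamma^2I$. The solution of $\dot M=\mathcal G(M)$ exists for all $t\ge0$, obeys the same bounds, and satisfies*

$$
\|M(t)-\Sigma\|\le144\gamma^2e^{-t/4}.
$$

*Proof.* First consider a block-scalar solution $\Lambda=\operatorname{BlkD}(y_kI)$. Factoring with the two roots of (2) gives

$$
\dot y_k=c_k(y_k)(x_k-y_k),\qquad
c_k(y)=\frac{2\nu_ky\big(y-\delta^2/(\nu_kx_k)\big)}{(\delta+y)(\delta+\nu_ky)}.
$$

For $y\ge1/64\ge\delta$, the numerator is at least $\nu_ky^2$ and the denominator is at most $4\nu_ky^2$. Thus $c_k(y)\ge1/4$. Let $\Lambda^-$ and $\Lambda^+$ start at $I/64$ and $144\gamma^2I$, respectively. Both move monotonically toward $\Sigma$, with error at most $144\gamma^2e^{-t/4}$.

It remains to show that $\Lambda^-\preceq M\preceq\Lambda^+$. Define

$$
S(M)=I-\delta(\delta I+M)^{-1},\qquad A(M)=I+\gamma(\delta I+\Gamma\mathcal PM)^{-1}.
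$$

On positive definite matrices, $S$ preserves the semidefinite order and $A$ reverses it. Moreover,

$$
\mathcal G(M)=2\gamma S(M)-A(M)M-MA(M).
$$

Let $\Lambda$ be either comparison solution and put $\Delta=M-\Lambda$. Since $\Lambda$ commutes with all block-diagonal matrices,

$$
\dot\Delta=-A(M)\Delta-\Delta A(M)+2\gamma\big(S(M)-S(\Lambda)\big)+2\Lambda^{1/2}\big(A(\Lambda)-A(M)\big)\Lambda^{1/2}.
$$

If $\Delta\succeq0$ and $\Delta v=0$, the first two terms contribute zero to $v^T\dot\Delta v$, and the last two contribute nonnegative amounts. If $\Delta\preceq0$ and $\Delta v=0$, the same reasoning gives $v^T\dot\Delta v\le0$. Fact 2 therefore preserves both comparisons. They confine $M$ to a compact subset of the positive definite cone, which also gives global existence. ∎

## B Proofs in Section 2

### B.1 Proof of Theorem 1

(i) The gradient (1) is built from products, restrictions to $K$ column blocks, and inverses of matrices that are at least $I$. Within distance one of $\mathcal Z$, its first two derivatives are therefore bounded in spectral norm by constants depending only on $\mu,\nu_1,\dots,\nu_K$. All constants in this proof have that dependence.

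Write $Z=Z^*+E$, with $Z^*$ a nearest point of $\mathcal Z$. Every gradient step fixes $Z^*$. Taylor expansion gives

$$
\Phi(Z)=Z^*+\Pi E+O(\|E\|^2),\qquad
\Pi=\prod_{h\in\mathcal H}\left(\mathrm{Id}+\frac1h\nabla^2F(Z^*)\right),
$$

with $\|\Pi E\|=O(\|E\|)$. The Hessian is self-adjoint, so Lemma 1 shows that $\Pi$ projects onto its kernel. Write $\Pi E=\Omega Z^*+Z^*\Omega'$ as in that lemma. Then $e^\Omega Z^*e^{\Omega'}\in\mathcal Z$ and

$$
\operatorname{dist}(\Phi(Z),\mathcal Z)\le\|\Phi(Z)-e^\Omega Z^*e^{\Omega'}\|\le c\|E\|^2.
$$

Choose $\rho\le1/(2c)$ small enough for these expansions to hold. The total movement during a cycle is $O(\|E\|)$, and these errors are summable over the cycles. The iterates thus converge, and their limit lies in the closed set $\mathcal Z$.

(ii) Write $a,b$ for the common values of $a_k,b_k$. Since $0<b<a\le1/4$ and $\mu<a$,

$$
\mu<2\mu(1-a-b)<2a(1-a)<1-b.
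$$

These are the four elements of $\mathcal H$. By the table in Lemma 1, all occur at a maximizer $Z^*$ with $r_1=r_2=1$ and all other ranks zero.

Suppose a cycle $(\eta_j)$ omits $1/h$, and let $E$ be an eigenvector for $h$. Then

$$
\Phi'(Z^*+uE)=Z^*+u\prod_j(1-\eta_jh)\,E+O(u^2).
$$

The product is nonzero and $E$ is normal to $\mathcal Z$. Both the input and the output are therefore at distance of order $|u|$ from $\mathcal Z$, contradicting the hypothesis. ∎

### B.2 Proof of Theorem 2

We use the notation of Appendix A.2. All constants below depend only on $(\nu_0,q)$.

**Uniform estimates.** On the convex set

$$
\mathcal K=\{M:\ I/128\preceq M\preceq145\gamma^2I\},
$$

the maps $W$ and $\mathcal G$, and their first two derivatives, are bounded by constants in spectral norm. To see that large $\nu_k$ cause no loss, write

$$
(\delta I+\Gamma\mathcal PM)^{-1}=\Gamma^{-1}(\delta\Gamma^{-1}+\mathcal PM)^{-1}.
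$$

Here $\|\Gamma^{-1}\|\le1$, the map $\mathcal P$ is a contraction, and the matrix in parentheses on the right is at least $I/128$. Finally, $\gamma$ is bounded by (4).

**The warm-up.** Put

$$
t_1=\lceil\log_{4/3}\log_2\kappa\rceil,\qquad \ell_t=\tfrac14(4/\kappa)^{(3/4)^t}.
$$

The sequence $\ell_t$ increases from $1/\kappa\ge\sqrt\delta$ toward $1/4$, and the schedule uses $\tau_t=\ell_t/4$. Lemma 2 gives $\sigma_{\min}(X^t)\ge\ell_t$ by induction. It also gives $\|X^{t_1}\|\le1+t_1\gamma/4$.

For $t\ge t_1$, we have $\ell_t\ge1/8$ and $\tau_t\ge1/32$. Hence

$$
\|X^{2t_1}\|\le e^{-t_1/32}(1+t_1\gamma/4)+8\gamma\le12\gamma.
$$

The Gram matrix at the end of the warm-up therefore satisfies the hypothesis of Lemma 3.

**The final cycle.** We next determine how close to $\Sigma$ the middle phase must come. Differentiating (5) gives

$$
\mathrm DW(\Sigma)[E]=-\gamma(\delta I+\Sigma)^{-1}E(\delta I+\Sigma)^{-1}+\gamma\Gamma(\delta I+\Gamma\Sigma)^{-2}\mathcal PE.
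$$

Since $W(\Sigma)=I$, the operator $\mathcal L=-\mathrm D\mathcal G(\Sigma)$ is

$$
\mathcal LE=-\mathrm DW(\Sigma)[E]\,\Sigma-\Sigma\,\mathrm DW(\Sigma)[E].
$$

Substituting $(\delta+x_k)^{-1}=sa_k$ and $(\delta+\nu_kx_k)^{-1}=sb_k$ shows that

$$
(\mathcal LE)_{kl}=\frac{h_{kl}}\mu E_{kl}\qquad\text{for all }k,l. \tag{8}
$$

We have $\mu<a_k\le1/64$ and $b_k\le1/64$. Thus $h_{kk}\ge\mu$, and $h_{kl}=a_k(1-a_l)+a_l(1-a_k)\ge\mu$ for $k\ne l$. Every step of the final cycle consequently has $\tau=\mu/h\le1$.

For $E=M-\Sigma$ with $\|E\|\le1/2$, equation (6) and the uniform estimates give

$$
E^+=(\mathrm{Id}-\tau\mathcal L)E+O(\|E\|^2).
$$

By (8), the product of the linear parts over a cycle is zero. Each linear part has bounded norm, and the cycle has at most $q(q+3)/2$ steps. Hence there is a constant $C_1\ge1$ such that, whenever $\|E\|\le\rho_0:=1/(2C_1)$, all errors within the cycle are at most $C_1\|E\|$ and the final error is at most $C_1\|E\|^2$.

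**The middle phase.** Choose $\theta$ so that $144\gamma^2e^{-\theta/4}\le\rho_0/2$ for every $\gamma$ allowed by (4). Let $\bar\tau=\theta/J$. Start both the iteration $M_j$ in (6) and the flow $M(t)$ of Lemma 3 from the output of the warm-up, and put $e_j=\|M_j-M(j\bar\tau)\|$.

As long as $e_j\le1/128$, both matrices lie in $\mathcal K$. The uniform estimates then give

$$
e_{j+1}\le(1+C_2\bar\tau)e_j+C_2\bar\tau^2,\qquad e_0=0.
$$

Choose $J$ so large that $\bar\tau e^{C_2\theta}\le\min\{1/128,\rho_0/2\}$. Induction gives $e_j\le\bar\tau((1+C_2\bar\tau)^j-1)\le\bar\tau e^{C_2\theta}$ for all $j\le J$. Thus $\|M_J-\Sigma\|\le\rho_0$.

**Counting steps.** After $j$ final cycles, $\|M-\Sigma\|\le2^{-2^j}/C_1$. In this phase,

$$
\|X^+-X\|\le\|X\|\,\|W-I\|=O(\|M-\Sigma\|).
$$

Therefore $X^t$ converges to some $X^*$, and every iterate after the $j$th cycle is within $C_3\,2^{-2^j}$ of it. Since $(X^*)^TX^*=\Sigma$, the blocks $Z_k^*=\sqrt s\,X_k^*V_k^T$ define a point of $\mathcal Z$ with the original class ranks.

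Finally, $\|Z^t-Z^*\|=\sigma^*\|X^t-X^*\|$. It suffices to take $j=\log_2\log_2(1/\varepsilon)+O(1)$ cycles. The preceding phases use $2t_1+J\le5\log_2\log_2\kappa+2+J$ steps. ∎

### B.3 Proof of Theorem 3

Write $Z_1^0=U\operatorname{diag}(y_i)V^T$, where $y_i=\sqrt s\,\kappa^{-i/n}$. By induction, each class stays in its initial column space, so the classes remain orthogonal. The same induction gives

$$
Z_1^t=U\operatorname{diag}(R_t(y_i))V^T,
$$

where $R_0(y)=y$ and $R_t$ is a real linear combination of

$$
y,\qquad\frac{R_j(y)}{1+R_j(y)^2},\qquad\frac{R_j(y)}{1+\nu_1R_j(y)^2}\qquad(j<t).
$$

This also holds for an adaptive method, by fixing the coefficients it uses on this instance. Each $R_t$ is an odd real rational function. Rational degree is subadditive under sums and multiplicative under composition, so

$$
\deg R_t\le1+4\sum_{j<t}5^j=5^t.
$$

Since $R_t^2$ is even, the identity $g(y^2)=1-R_t(y)^2/s_1$ defines a rational function $g$ of degree at most $5^t$. An odd real rational function is purely imaginary on the imaginary axis. Hence $g(-x)\ge1$ for every $x>0$ at which it is finite.

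By Weyl's singular value inequality, the accuracy assumption implies

$$
\big||R_t(y_i)|-\sqrt{s_1}\big|\le\varepsilon\sqrt s\le\varepsilon\sqrt{s_1}\qquad\text{for all }i.
$$

Thus $|g(y_i^2)|\le3\varepsilon$. The numbers $\log y_i^2$ are equally spaced, with spacing $\beta=2\log\kappa/n$. If $5^t>n/8$, there is nothing to prove. Otherwise, Lemma 5 gives

$$
\log\frac1{3\varepsilon}\le\frac{2\pi^25^t}{n\beta}=\frac{\pi^25^t}{\log\kappa}.\qquad∎
$$

## C Auxiliary Results

We use the following case of Nagumo's invariance theorem [1942].

**Fact 2.** *Let $\dot\Delta=f(t,\Delta)$ be a locally Lipschitz differential equation for symmetric matrices, on an open domain. Suppose $v^Tf(t,\Delta)v\ge0$ whenever $\Delta\succeq0$ and $\Delta v=0$. Then a solution starting positive semidefinite remains so as long as it exists.*

The next lemma is a weighted form of the standard pinching inequality.

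**Lemma 4.** *If $B\succeq0$, then $B\preceq\Gamma\mathcal PB$.*

*Proof.* Split $v=\sum_kv_k$ by class blocks. Since $\sum_k1/\nu_k\le1$, the Cauchy–Schwarz inequality gives

$$
v^TBv\le\Big(\sum_k\|B^{1/2}v_k\|\Big)^2\le\sum_k\nu_k\|B^{1/2}v_k\|^2=v^T(\Gamma\mathcal PB)v.\qquad∎
$$

**Lemma 5.** *Let $g$ be a rational function of degree at most $D$, where $D\ge1$, with $|g(-x)|\ge1$ for all $x>0$ at which $g(-x)$ is finite. Let $\xi_0,\dots,\xi_{n-1}>0$ have equally spaced logarithms, with spacing $\beta>0$. If $n\ge8D$ and $|g(\xi_i)|\le\zeta$ for all $i$, where $0<\zeta<1$, then*

$$
\log\frac1\zeta\le\frac{2\pi^2D}{n\beta}.
$$

*Proof.* List the finite nonzero zeros and poles of $g$, with multiplicity, as $z_1,\dots,z_m$. Then $m\le2D$. Call $\xi_i$ *good* if $|\log(\xi_i/|z_j|)|\ge\beta$ for every $j$. Each $z_j$ excludes at most two nodes, so at least $n-4D\ge n/2$ nodes are good.

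The function $\chi(u)=\log\coth(u/2)$ is positive and decreasing on $(0,\infty)$. Expanding it as $2\sum_{p\text{ odd}}e^{-pu}/p$ gives $\int_0^\infty\chi=\pi^2/4$. For $x>0$ and nonzero complex $z$ with $|z|\ne x$,

$$
\left|\log\left|\frac{x+z}{x-z}\right|\right|\le\log\frac{x+|z|}{\big|x-|z|\big|}=\chi\big(\big|\log(x/|z|)\big|\big).
$$

Factor $g$ into linear terms. Its leading constant and any factors at zero cancel in $|g(-x)/g(x)|$. At every good node, we therefore have

$$
\log\frac1\zeta\le\log\left|\frac{g(-\xi_i)}{g(\xi_i)}\right|\le\sum_{j=1}^m\chi\big(\big|\log(\xi_i/|z_j|)\big|\big).
$$

On either side of $|z_j|$, the $p$th nearest good node is at logarithmic distance at least $p\beta$. Summed over the good nodes, the contribution of $z_j$ is thus at most

$$
2\sum_{p\ge1}\chi(p\beta)\le\frac2\beta\int_0^\infty\chi=\frac{\pi^2}{2\beta}.
$$

It follows that $\frac n2\log(1/\zeta)\le\pi^2D/\beta$, as claimed. ∎
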